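# L-Budget Clustering of Interleaved Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectories of moving objects are recorded concurrently, so their vertices reach a server interleaved. We ask how much memory $L$-budget clustering under the Fréchet distance needs when up to $n$ curves are unfinished at once. Buffering these curves takes $\Theta(nL)$ space. For every integer $h\ge1$, we give a deterministic one-pass $O(25^h)$-approximation for planar curves that uses $O(12^hL+nhL^{1/h})$ words and no resource augmentation. It needs a positive lower bound on the optimal radius. We then show that a polynomial cost per unfinished curve is unavoidable. For every constant $\alpha$ there is a $\gamma>0$ such that, for large $L$, every randomized one-pass $\alpha$-approximation needs $\Omega(nL^\gamma)$ bits. This holds even for curves on a line, and even if the algorithm may output $L^{3/2}$ vertices.

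**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** clustering, streaming algorithm, polygonal curves, Fréchet distance, space lower bounds

## 1 Introduction

Buchin et al. [4] introduced *$L$-budget clustering* to summarize trajectories in limited space. Given a set of curves, the task is to choose center curves with at most $L$ vertices in total. The objective is the radius, that is, the largest Fréchet distance from an input curve to its nearest center. In contrast to $(k,\ell)$-center clustering [5], the budget can be divided freely among the centers. They give a streaming $(8+\varepsilon)$-approximation that uses budget $(1+\varepsilon)L$ and $O(L/\varepsilon)$ space.

Their algorithm receives each curve whole. Live traffic data, one of their motivations, arrives differently: many vehicles are on the road, and each reports one position at a time. We therefore consider *interleaved streams*. An update opens a curve at a point, appends a vertex to an open curve, or closes a curve. At most $n$ curves are open at any time, while the total number of curves and their lengths are unrestricted. When a clustering is requested, the open curves count as they stand.

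One can buffer each open curve, simplifying it if necessary [1, 8], and cluster it when it closes. This takes $\Theta(nL)$ space for an output of size $L$. The buffers look redundant, because every open curve follows one of the optimal centers. Is it enough to store the routes once, together with a position for each open curve?

We show that the answer lies strictly between these extremes. For every $\delta>0$, a constant factor can be achieved in the plane with $O(L+nL^\delta)$ words, given a positive lower bound on the optimal radius. No constant factor can be achieved in one pass with $\mathrm{poly}(L)+nL^{o(1)}$ space. Table 1 gives the bounds.

**Table 1** One-pass $L$-budget clustering in the plane. The first two rows assume curves of complexity at most $L$. The algorithms start from a lower bound on the optimal radius.

| Paper | Arrival | Factor | Budget | Space |
|---|---|---|---|---|
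| Buchin et al. [4] | whole curves | $8+\varepsilon$ | $(1+\varepsilon)L$ | $O(L/\varepsilon)$ words |
| [4] with buffers | interleaved | $8+\varepsilon$ | $(1+\varepsilon)L$ | $O(L/\varepsilon+nL)$ words |
| Theorem 7 | interleaved | $O(25^h)$ | $L$ | $O(12^hL+nhL^{1/h})$ words |
| Theorem 12 | interleaved | any constant $\alpha$ | $L^{3/2}$ | $\Omega(nL^{\gamma(\alpha)})$ bits |

The closest model we know is pattern matching in multiple streams, studied by Clifford et al. [10]. There a fixed pattern is known in advance, and each text is represented by references into it. For exact matching, a constant number of words per stream suffices. References are also used to compress trajectory streams in road networks [15]. Farhadi et al. [11] approximate the edit distance between a known string and a streamed string of length $m$ within $O(2^{1/\delta})$ in $\tilde O(m^\delta)$ space. They recursively replace blocks of the stream by substrings of the known string. Cheng et al. [9] use surrogate curves to approximate the Fréchet distance in strongly subquadratic time.

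Our algorithm borrows the recursive replacement of [11]. The new difficulty is that there is no known curve to refer to. We learn a dictionary from the unfinished curves, and a potential argument keeps its size linear in $L$.

The lower bound needs a different idea. Meintrup et al. [17] prove lower bounds for compressing a curve that will later be compared with an unknown curve. In our setting, knowing the route does not remove the difficulty. We exhibit a fixed curve of complexity at most $\ell$ such that testing whether a streamed curve follows it, up to a constant factor $\alpha$, needs $\ell^{\Omega(1/\alpha)}$ bits deterministically and $\ell^{\Omega_\alpha(1)}$ bits with randomization (Theorem 13). We are not aware of an earlier polynomial lower bound for this task that holds for every constant factor. The proof nests instances of the index problem [14] so that each level doubles the distance between curves that the algorithm confuses.

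**Overview.** Section 2 covers simplification. Section 3 compresses the open curves, and Section 4 turns this into a clustering algorithm. Section 5 constructs the hard curves, and Section 6 proves the lower bounds.

## 2 Simplification

We write $\mathbf d_F$ for the continuous Fréchet distance and $\mathbf{cplx}(z)$ for the number of vertices of $z$. Two curves are *within $\rho$* if their Fréchet distance is at most $\rho$. Centers are arbitrary polygonal curves in the plane, and $r^*$ is the optimal radius for budget $L$. Our algorithm runs on a real RAM. Apart from a few radii, its words hold only input coordinates and integers of $O(h+\log(nL))$ bits.

Moving each vertex by at most $\rho$ moves a curve by at most $\rho$. Likewise, replacing pieces of a curve by pieces within $\rho$ moves it by at most $\rho$. Whether two curves are within $\rho$ can be decided in polynomial time and linear space [3].

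We also use the following theorem of Agarwal et al. [2]. If a curve with $\ell\ge2$ vertices is within $\rho$ of $z$, then $z$ has a subsequence of at most $\ell$ vertices, including its endpoints, in which each edge is within $4\rho$ of the piece it replaces. A shortest such subsequence can be found in polynomial time and linear space by the method of Imai and Iri [13]. If a single point is within $\rho$ of $z$, then the first vertex of $z$ is within $2\rho$ of $z$. Hence we can compute a subsequence $\mathbf S(z,\rho)$ of the vertices of $z$ with

$$\mathbf d_F(\mathbf S(z,\rho),z)\le4\rho,\qquad \mathbf{cplx}(\mathbf S(z,\rho))\le\mathbf{cplx}(c)\ \text{ for every } c \text{ within }\rho\text{ of }z. \tag{1}$$

For open curves we need a simplification with constant memory. We combine a cone test, as in [6], with a bound on backward steps, as in [1]. Fix a radius $r>0$. A vertex sequence $v_0,\dots,v_i$ is *straight* if

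- some ray from $v_0$ passes within $2r$ of all its vertices, and
- $\|v_t-v_0\|\ge\|v_s-v_0\|-4r$ whenever $s\le t$.

▶ **Lemma 1.** *A curve within $r$ of a segment is straight. A straight curve is within $16r$ of the segment joining its endpoints. Straightness can be tested under appending of vertices with $O(1)$ words.*

**Proof.** Move the start of the segment to $v_0$. The curve is now within $2r$ of the segment, and its vertices are matched to points at non-decreasing distance from $v_0$. This gives both conditions.

Conversely, let $u$ be the unit direction of the ray, and let $R_t=\max_{s\le t}\|v_s-v_0\|$. The vertex $v_t$ is within $4r$ of $v_0+\|v_t-v_0\|u$, and hence within $8r$ of $v_0+R_tu$. So the curve is within $8r$ of the segment from $v_0$ to $v_0+R_iu$. Moving the end of this segment to $v_i$ costs another $8r$.

A vertex farther than $2r$ from $v_0$ restricts the direction of the ray to an arc shorter than $\pi$. A non-empty intersection of such arcs is an arc determined by two vertices. The second condition needs only the farthest vertex so far. ◀

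We cut each curve greedily. When a new vertex destroys straightness, the current piece ends at the previous vertex, and a new piece starts there. The finished pieces are *links*, and the unfinished piece is the *tail*.

For the analysis, suppose that $r\ge r^*$, where $r^*$ refers to the curves at the end of the stream. Fix an optimal clustering and a matching of distance at most $r$ from each curve $z$ to its center $c$. Parametrize $c$ over $[1,\mathbf{cplx}(c)]$ with its vertices at the integers. The matching assigns non-decreasing parameters to the vertices of $z$, and we assign $1$ to the first vertex. Every piece of $z$ between two vertices thus has an interval $J$ as its *image*, and the piece is within $r$ of $c|_J$.

▶ **Lemma 2.** *If $r\ge r^*$, every curve has at most $2L$ links, and the image of $x\ge6$ consecutive links has length at least $x/4$.*

**Proof.** Two consecutive links contain a piece that is not straight. By Lemma 1, their image has an integer in its interior. So the image of $x$ consecutive links has $\lfloor x/2\rfloor$ distinct integers in its interior. There are fewer than $L$ such integers, and $\lfloor x/2\rfloor-1\ge x/4$ for $x\ge6$. ◀

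## 3 Compressing interleaved curves

We describe an *instance* of the algorithm for a fixed radius $r$. An instance may *abort*, and it does so whenever a curve gets more than $2L$ links. Set

$$B=\max\{6,\lceil(2L)^{1/h}\rceil\},\qquad \rho_j=17\cdot5^jr.$$

For $0\le j<h$, we divide the links of each curve into consecutive *$j$-blocks* of $B^j$ links. A block will be represented by a *token*, which is a curve with the same endpoints that is described by $O(1)$ words. The token of a $0$-block is the segment joining its endpoints. For $j\ge1$, the *draft* of a $j$-block is the concatenation of the tokens of its $B$ constituent $(j-1)$-blocks.

Each level $1\le j<h$ has a dictionary $D_j$, shared by all curves. Its *entries* are explicitly stored curves. A *phrase* consists of a point, a possibly empty run of consecutive vertices of one entry of $D_j$, and another point.

A *parse* of a draft cuts its vertex sequence into at most three runs. For each run it gives a phrase that has the same endpoints and is within $4\rho_{j-1}$ of the run. Joining these phrases in order gives a token.

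We compress the $i$-th $j$-block of a curve as soon as the draft of the next $j$-block is available.

**Algorithm 1** Compress.

```
Data:   drafts of the j-blocks i−1 (if i > 1), i, and i+1 of one curve
Result: token of block i
if draft i has no parse then
    if |D_j| + 1 > 16L/B^j then abort
    add the concatenation of the given drafts to D_j
return the token given by a parse of draft i
```

After an insertion a parse exists, because draft $i$ is then itself a phrase. Once block $i$ is compressed, we discard the tokens that form draft $i-1$.

The *sketch* $\hat z$ of an open curve $z$ concatenates, in curve order, the tokens of level $h-1$, the lower-level tokens whose enclosing block is not yet compressed, and the segment for the tail. The corresponding pieces partition $z$.

▶ **Lemma 3.** *The token of a $j$-block is within $\rho_j-r$ of the block. In particular, $\mathbf d_F(\hat z,z)\le\rho_{h-1}-r$. The dictionaries, and any one sketch, have $O(12^hL)$ vertices. Each open curve occupies $O(hB)$ further words.*

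**Proof.** The distance bound for $j=0$ and for the tail is Lemma 1. For $j\ge1$, the draft is within $\rho_{j-1}-r$ of the block, and the token is within $4\rho_{j-1}$ of the draft. These add up to $\rho_j-r$.

If the tokens of level $j-1$ have at most $s\ge2$ vertices, then an entry of $D_j$ has at most $3Bs$. A token of level $j$ then has at most $3(3Bs+2)\le12Bs$. So tokens of level $j$ have at most $2(12B)^j$ vertices, which is $2\cdot12^j$ per link. This bounds the size of a sketch. It also shows that $D_j$, with at most $16L/B^j$ entries, has $O(12^jL)$ vertices.

An open curve keeps at most $3B$ tokens on each level below $h-1$. On level $h-1$ it has at most $2L/B^{h-1}\le B$ tokens. ◀

The main point is that the size limit on the dictionaries suffices. Different curves cut a center at unrelated places, so the entries can overlap in many ways. Allowing three phrases and inserting the neighboring blocks ensures that every insertion makes progress.

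▶ **Lemma 4.** *If $r\ge r^*$, then Algorithm 1 (Compress) never aborts.*

**Proof.** Fix $j\ge1$ and put $x=B^j$. By Lemma 2, only optimal centers whose parameter range has length at least $x/4$ can contain the image of a $j$-block. Cut these ranges into *cells* of length at most $x/4$. At most $8L/x$ cells are needed in total.

The image of an entry is the image of the blocks it was made from. By Lemma 3, every draft and every entry is within $\rho_{j-1}$ of the center restricted to its image.

For the analysis, we maintain a partition of the ranges into closed intervals with disjoint interiors, called *parts*. Initially the parts are the cells, all unmarked. When an entry with image $I$ is inserted, we merge all parts contained in $I$ into one marked part. Thus each unmarked part is a cell, and each marked part lies in the image of an entry.

Let $\Phi$ be the number of parts plus the number of unmarked parts. Initially $\Phi\le16L/x$. It suffices to show that whenever a draft has no parse, the resulting insertion decreases $\Phi$.

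Let $c$ be the center of the curve, let $J$ be the image of block $i$, and let $I\supseteq J$ be the image of the new entry. By Lemma 2, $I$ extends at least $x/4$ beyond $J$ on both sides. The only exception is the left side for $i=1$, where $J$ starts at the start of $c$. Consider the parts that overlap $J$ in positive length. They cover $J$.

If one of them is unmarked, it is contained in $I$, and $\Phi$ decreases. If there are at least four, two of them are contained in $J$, and again $\Phi$ decreases.

Otherwise, $J$ is covered by at most three marked parts. Match the draft to $c|_J$ within $\rho_{j-1}$, and cut its vertex sequence according to the parts to which the vertices are matched. Each run is within $\rho_{j-1}$ of some $c|_{J'}$, where $J'$ lies in the image of an existing entry. A subcurve of that entry is within $\rho_{j-1}$ of $c|_{J'}$, and so within $2\rho_{j-1}$ of the run. Moving the endpoints of this subcurve to those of the run gives a phrase within $4\rho_{j-1}$ of the run. So the draft has a parse, a contradiction. ◀

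## 4 Interleaved L-budget clustering

An instance also keeps a set $\mathcal C$ of centers. When a curve closes, we treat its sketch by a greedy rule whose analysis follows the witness argument of [4]. Put $\rho=\rho_{h-1}$ and $A=119\cdot5^{h-1}$, so that $Ar=7\rho$.

**Algorithm 2** Close.

```
Data:   open curve z, centers C
Result: updated centers C
compute the sketch ẑ and release the memory of z
if no center in C is within 6ρ of ẑ then add S(ẑ, ρ) to C
if the total complexity of C exceeds L then abort
```

▶ **Lemma 5.** *Until an instance aborts, every closed curve is within $Ar$ of a center, and every center is within $Ar$ of a closed curve. If $r\ge r^*$, the instance never aborts.*

**Proof.** The distance bounds follow from (1) and Lemma 3. Let $r\ge r^*$. By Lemmas 2 and 4, only Algorithm 2 (Close) could abort.

Suppose that $z$ adds a center, and let $c$ be its optimal center. Then $\mathbf d_F(\hat z,c)\le\rho$. By (1), the new center has at most $\mathbf{cplx}(c)$ vertices. The sketch of any other curve assigned to $c$ is within $2\rho$ of $\hat z$, hence within $6\rho$ of the new center. That curve therefore adds no center later. Each optimal center is charged at most once, so the total complexity is at most $L$. ◀

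To find the radius we restart from the current summary, in the manner of [7, 12, 16]. We begin with a given radius $r_0>0$ and put $K=2A+1$.

When an update makes the current instance abort, we freeze a copy of its state from before the update. We start a new instance with $K$ times the radius. It receives the frozen centers as closed curves, then the frozen sketches as open curves, and then the update. If it aborts on this input, we discard it, multiply the radius by $K$ again, and retry from the same frozen state. Otherwise it becomes the current instance.

To report a clustering, we close all open curves in a copy of the whole algorithm.

▶ **Lemma 6.** *Every instance that aborts has radius less than $2r^*$. The reported centers have radius at most $K^2\max\{r^*,r_0\}$.*

**Proof.** End the stream at the time of the report, and let $Z$ be its set of curves. For an instance $\mathcal I$, let $Z_{\mathcal I}$ be the set of curves it would receive if it ran to the end. We compare sets of curves by the Hausdorff distance induced by $\mathbf d_F$.

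Suppose that $\mathcal I'$ is started from an instance $\mathcal I$ of radius $r$. A sketch ends at the latest vertex of its curve. So by Lemmas 3 and 5, the sets $Z_{\mathcal I}$ and $Z_{\mathcal I'}$ are at distance at most $Ar$. Consequently, for any instance $\mathcal I$ of radius $r$, the distance between $Z$ and $Z_{\mathcal I}$ is at most

$$Ar(K^{-1}+K^{-2}+\cdots)=r/2.$$

The optimal radius of $Z_{\mathcal I}$ is thus at most $r^*+r/2$. By Lemma 5, an abort implies $r<r^*+r/2$, that is, $r<2r^*$.

The last instance therefore has $r\le\max\{r_0,2Kr^*\}$. Its centers cover $Z$ with radius $(A+\frac12)r=Kr/2$. ◀

▶ **Theorem 7.** *Let $h\ge1$ be an integer and $r_0>0$. There is a deterministic one-pass algorithm for interleaved streams of planar curves, with at most $n$ open at a time, that uses $O(12^hL+nhL^{1/h})$ words. At any time it can report centers of total complexity at most $L$ and radius $O(25^h)\cdot\max\{r^*,r_0\}$.*

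*For fixed $h$, an update takes $\mathrm{poly}(L)$ time and a report takes $n\,\mathrm{poly}(L)$ time, apart from $O(\log(2+r^*/r_0))$ restarts that take $n\,\mathrm{poly}(L)$ time each.*

**Proof.** Lemma 6 gives the radius and the number of restarts. Only a constant number of instances are stored at once, and sketches are expanded one at a time. So Lemma 3 gives the space bound. An update causes at most $h$ compressions. Each finds a parse, if there is one, by trying all cuts and, for each run, all phrases. This takes polynomial time and $O(12^hL)$ working space. ◀

## 5 Hard curves

Fix $\alpha\ge1$, and let $k$ be the least integer with $\Delta:=2^k>2(\alpha+1)$. From now on, hidden constants may depend on $\alpha$. We construct two curves at distance at least $\Delta$, together with random perturbations of them by at most $1$ that a small memory cannot tell apart.

The idea is as follows. Suppose that some object has a numerical value, and that an algorithm confuses neighboring values. We present many such objects of value $b$, each disguised at random as "$b-1$ or $b$" or as "$b$ or $b+1$". At a secret position we plant the value $b-1$ or $b+1$, and we reveal this position only at the end. The algorithm has forgotten the disguise used there, so it now confuses values that differ by two.

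To iterate this, the secret position must not affect the resulting curve by much. We achieve this by fading a periodic pattern in and out.

A *comb* $(y_1,\dots,y_q)$ with $y_i\ge0$ is the curve $0,y_1,0,y_2,\dots,y_q,0$ on the real line. It consists of *spikes* of heights $y_i$. We write $\oplus$ for concatenation, $\lambda U$ for scaling, and $(y)^q$ for $q$ spikes of height $y$.

For $0\le j\le k$, put $m_j=2^{k-j}$ and $M_j=2(j+2)\Delta$. The *values* of level $j$ are $0,\dots,m_j$. For each value $v$ we define a comb $X_j^v$ whose heights are at most $M_j$. On level $0$, let $X_0^v=(2\Delta+v)$.

Each level $j\ge1$ has an even parameter $N_j\ge2$, chosen later. We drop the index $j$ from $m,N,M,T$ when the level is clear. The numbers

$$p_u=1+u\cdot m!\cdot N\qquad(1\le u\le m)$$

are pairwise coprime. Indeed, a prime dividing $p_u$ and $p_{u'}$ divides $(u-u')\,m!\,N$, hence $m!\,N$, hence $1$. Put

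$$P=p_1\cdots p_m,\qquad T=2kMP=O(N^m),$$
$$\mu_x=\min\{1,x/T\},\qquad\lambda_x=\max\{0,1-|x-T|/T\}.$$

For combs $U_1,\dots,U_{2T}$ and an integer $0\le\sigma<P$, define

$$F(U_1,\dots,U_{2T};\sigma)=\bigoplus_{x=1}^{2T}\big((\mu_xM)\oplus\lambda_xU_x\big)\ \oplus\ (M)^\sigma.$$

We call the $U_x$ the *children*, and the added spikes the *separators*. The last $\sigma$ separators are *trailing*. With $[\cdot]$ denoting an indicator, let

$$g_v(x)=m+\sum_{u\le v}[\,p_u\mid x\,]-\sum_{u>v}[\,p_u\mid x\,],$$

where $u$ ranges over $1,\dots,m$. This is a value of level $j-1$, and $g_v(T)=2v$. We set

$$X_j^v=F\big(X_{j-1}^{g_v(1)},\dots,X_{j-1}^{g_v(2T)};0\big).$$

We first show that $X_k^0$ and $X_k^1$ are far apart. A *pairing* of two combs is an order-preserving partial matching of their spikes with two properties. It covers every spike of height at least $2\Delta$, and the heights of partners differ by less than $\Delta$.

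▶ **Lemma 8.** *(a) Two combs at distance less than $\Delta$ have a pairing.*

*(b) Suppose that two combs with a pairing end in $\bigoplus_{x=1}^q((M)\oplus U_x)$ and $\bigoplus_{x=1}^q((M)\oplus U'_x)$, respectively. Suppose also that $M\ge2\Delta$, and that the possibly empty combs $U_x,U'_x$ have heights at most $M-\Delta$. Then $U_x$ and $U'_x$ have a pairing for every $x$.*

**Proof.** (a) Traverse the combs simultaneously at distance less than $\Delta$. The *top* of a spike is the time interval in which the traversal is on that spike at height at least $\Delta$. During a top, the other traversal is positive and so stays on one spike. Hence each top meets at most one top of the other comb. Pair the spikes whose tops meet. This preserves order.

When one traversal is at the peak of a spike of height at least $2\Delta$, the other is above $\Delta$, so this spike is paired. At the peak of any paired spike, the other traversal is on its partner. Applying this to both partners bounds their height difference.

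(b) Let $e$ and $e'$ be the $x$-th displayed spikes of height $M$ in the two combs. We show by backward induction on $x$ that they are partners. The partner of $e$ precedes the next displayed spike of height $M$, if there is one, and it is too high to lie in $U'_x$. So it is $e'$ or an earlier spike. Symmetrically, the partner of $e'$ is $e$ or an earlier spike. As the pairing preserves order, $e$ and $e'$ are partners. The pairing therefore restricts to each pair $U_x,U'_x$. ◀

▶ **Lemma 9.** *The combs $X_k^0$ and $X_k^1$ have no pairing. In particular, their distance is at least $\Delta$.*

**Proof.** Suppose that $X_j^v$ and $X_j^{v'}$ have a pairing, with $j\ge1$. The separators with $x\ge T$ have full height, and $\lambda_T=1$. By Lemma 8(b), $X_{j-1}^{2v}$ and $X_{j-1}^{2v'}$ have a pairing. Starting from level $k$, we would obtain a pairing of $(2\Delta)$ and $(3\Delta)$, which does not exist. ◀

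We now define the perturbations. A *disguise* of level $j$ is a set $\tau=\{t-1,t\}$ with $1\le t\le m_j$. For $v\in\tau$, we define a random comb, the *sample of value $v$ in disguise $\tau$*. On level $0$ it is $(2\Delta+t-\frac12)$, for both values. On level $j\ge1$ it is generated as follows.

1. Choose $\xi\in\{-1,+1\}^{\{0,\dots,N-1\}}$ uniformly among the *balanced* vectors, those with $N/2$ entries of each sign. Put $\xi(x)=+1$ for $N\le x<p_t$, and extend $\xi$ with period $p_t$.
2. Choose an index $i\in\{0,\dots,N-1\}$ uniformly subject to $\xi(i)=+1$ if $v=t$, and $\xi(i)=-1$ if $v=t-1$.
3. Let $0\le\sigma<P$ satisfy $\sigma\equiv i\pmod{p_t}$ and $\sigma\equiv0\pmod{p_u}$ for all $u\ne t$.
4. Put $b(x)=m+\sum_{u<t}[\,p_u\mid x\,]-\sum_{u>t}[\,p_u\mid x\,]$, which lies in $[1,2m-1]$. Independently for each $x$, let $U_x$ be a sample of level $j-1$ in disguise $\{b(x),b(x)+\xi(x)\}$, of value
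$$b(x)+\xi(x)\,[\,x\equiv i \ (\mathrm{mod}\ p_t)\,]. \tag{2}$$
5. Return $F(U_1,\dots,U_{2T};\sigma)$.

By Steps 2 and 3, the value (2) equals $g_v(x-\sigma)$. The disguises of the children depend only on $\tau$ and $\xi$.

▶ **Lemma 10.** *Every sample of level $j$ and value $v$ is within $\frac12+\frac j{2k}\le1$ of $X_j^v$.*

**Proof.** This is clear for $j=0$. For $j\ge1$, first replace each child $U_x$ by $X_{j-1}^{g_v(x-\sigma)}$. By induction, and as $\lambda_x\le1$, this moves the curve by at most $\frac12+\frac{j-1}{2k}$.

Call a separator together with the following child a *slot*. View the trailing separators as slots $2T+1,\dots,2T+\sigma$, whose children are scaled by $\lambda_x=0$. Slot $x+\sigma$ of the new comb and slot $x$ of $X_j^v$ differ only in their scale factors, and these differ by at most $\sigma/T$. So the two slots are within $M\sigma/T\le1/(2k)$. The first $\sigma$ slots of the new comb have heights at most $M\sigma/T$, and we match them to the starting point of $X_j^v$. ◀

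## 6 Space lower bounds

An algorithm with $S$ bits has at most $2^S$ states between updates. Its transitions and its output may depend on a read-only random string, and their running time is unrestricted. Fixing the string gives a deterministic algorithm.

We define how to *feed* $n$ samples of level $j$ to $n$ open curves with a scale $\kappa\in[0,1]$. On level $0$, append to each curve its spike, scaled by $\kappa$. On level $j\ge1$, do the following for $x=1,\dots,2T$: append the $x$-th separator, scaled by $\kappa$, to each curve, and then feed the $x$-th children with scale $\kappa\lambda_x$. Finally, append to each curve its trailing separators, scaled by $\kappa$.

Write $\|\cdot\|$ for total variation distance, and take logarithms to base two. Put $\delta_0=0$ and

$$\delta_j=4T_j\delta_{j-1}+\sqrt{\frac{2\,(S/n+2\log(N_j+1))}{N_j}}. \tag{3}$$

▶ **Lemma 11.** *Fix a deterministic algorithm with $S$ bits, a start state, a scale, and level-$j$ disguises $\tau_a$ with values $v_a\in\tau_a$ for $a=1,\dots,n$. Let $Q$ be the law of the state after feeding independent samples with these parameters. Let $Q_a$ be the law when $v_a$ alone is switched to the other value in $\tau_a$. Then*

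$$\frac1n\sum_{a=1}^n\|Q-Q_a\|\le\delta_j.$$

**Proof.** On level $0$ the samples do not depend on the values. Let $j\ge1$. Write $\xi=(\xi_1,\dots,\xi_n)$ and $i=(i_1,\dots,i_n)$ for the choices in Steps 1 and 2. Let $\omega$ be the state just before the trailing separators. The final state is a function of $(\omega,i)$, and this function does not depend on the values $v_a$. By (2), the law $G(\xi,i)$ of $\omega$ given $(\xi,i)$ does not depend on the values either.

*The state says little about the indices.* Let $i^{a\to y}$ be $i$ with $i_a$ replaced by $y$, and define

$$\eta_a(\xi,i)=\max_y\|G(\xi,i)-G(\xi,i^{a\to y})\|.$$

Replacing $i_a$ by $y$ changes no disguise, and it changes values only among the children of curve $a$. Make these changes one child at a time, from last to first. When child $x$ is changed, the state before it still has the law determined by $(\xi,i)$. The random process after it is the same before and after the change.

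This step therefore costs at most $\theta_{a,x}$, defined as the expected total variation distance caused by switching the value of curve $a$ in the feed of the $x$-th children. The expectation is over the state before that feed. The quantity $\theta_{a,x}$ does not depend on $y$. By induction, its average over $a$ is at most $\delta_{j-1}$. Summing over $x$ gives, for all $(\xi,i)$,

$$\frac1n\sum_a\eta_a(\xi,i)\le2T\delta_{j-1}. \tag{4}$$

*Resampling one index.* Draw $(\xi,i,\omega)$ using the original values, and fix $a$. For each sign $e$, draw $y^e$ uniformly among the indices with $\xi_a(y^e)=e$, independently of $(i,\omega)$ given $\xi$. Then $(\xi,i^{a\to y^e})$ has exactly the law of the choices in the experiment where Step 2 demands sign $e$ for curve $a$. Hence the law of $(\omega,i^{a\to y^e})$ differs from the law of $(\omega,i)$ in that experiment by at most $\mathbb E\eta_a$. The two signs give the experiments $Q$ and $Q_a$. So

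$$\|Q-Q_a\|\le2\,\mathbb E\eta_a+\|\mathrm{law}(\omega,i,y^{+})-\mathrm{law}(\omega,i,y^{-})\|. \tag{5}$$

Put $q_{a,y}=\Pr[\xi_a(y)=+1\mid\omega,i]$. Given $(\omega,i)$, the probabilities of $y^+=y$ and of $y^-=y$ are $2q_{a,y}/N$ and $2(1-q_{a,y})/N$. The last term in (5) thus equals

$$\frac1N\sum_{y=0}^{N-1}\mathbb E\,|2q_{a,y}-1|. \tag{6}$$

*The state says little about the signs.* This is the usual entropy argument for the index problem. Since $\binom N{N/2}\ge2^N/(N+1)$, and since $(\omega,i)$ takes at most $2^SN^n$ values,

$$\sum_{a,y}H(\xi_a(y)\mid\omega,i)\ge H(\xi\mid\omega,i)\ge nN-S-2n\log(N+1).$$

The binary entropy of $q$ is at most $1-(2q-1)^2/2$. Therefore

$$\frac1{nN}\sum_{a,y}\mathbb E(2q_{a,y}-1)^2\le\frac{2\,(S/n+2\log(N+1))}N.$$

By Cauchy–Schwarz, the average of (6) over $a$ is at most the square root in (3). Together with (4) and (5), this proves the lemma. ◀

We now choose the parameters. Let $E_k=1$ and $E_{j-1}=(1+2m_j)E_j$. Then

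$$E_0=\prod_{u=1}^k(1+2^u)\le3\cdot2^{k(k+1)/2}.$$

Put $\gamma=1/(2E_0)$. Let $s$ be the largest even integer not exceeding $L^\gamma$, and put $N_j=s^{2E_j}$. Then $T_j=O(s^{E_{j-1}-E_j})$, so $T_{j+1}\cdots T_k=O(s^{E_j-1})$. This has two consequences.

- The combs $X_k^v$ and all samples of level $k$ have $O(s^{E_0-1})=o(\sqrt L)$ spikes. Their heights are bounded multiples of $1/(2T_1\cdots T_k)$, so they have $O(\log L)$ bits.
- If $S\le ns$, the square root in (3) is $O(s^{1/2-E_j})$. Unrolling the recurrence gives $\delta_k=O(s^{-1/2})$.

▶ **Theorem 12.** *For every $\alpha\ge1$ there is a $\gamma\ge2^{-O(\log^2(2\alpha))}$, with an absolute constant in the exponent, such that the following holds for all sufficiently large $L$ and all $n\ge1$. Consider a one-pass algorithm for interleaved streams that, with probability at least $2/3$, reports centers of total complexity at most $L^{3/2}$ and radius at most $\alpha\max\{r^*,1\}$. It needs $\Omega(nL^\gamma)$ bits. This holds even for $n$ curves on a line, each with at most $L$ vertices whose coordinates have $O(\log L)$ bits.*

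**Proof.** Suppose that $S\le ns$. Put $V=\lceil32\sqrt L\rceil$, $q=\lceil L/8\rceil$, and $M=2(k+3)\Delta$. We use combs of the form

$$\bigoplus_{w=1}^V\big((M)\oplus U_w\big)\ \oplus\ (M)^q. \tag{7}$$

Let $C_0$ be the comb with $U_w=X_k^0$ for all $w$. For $1\le w\le V$, obtain $C_w$ from $C_0$ by putting $X_k^1$ in position $w$. For large $L$, these combs have at most $L/2$ vertices. The same holds if the $U_w$ are samples of level $k$. By Lemmas 8 and 9, the combs $C_0,\dots,C_V$ have pairwise distance at least $\Delta>2(\alpha+1)$.

For an output within the allowed budget, let $\Lambda$ be the set of all $w\ge1$ for which $C_w$ is within $\alpha+1$ of a center. For any other output, let $\Lambda=\emptyset$. Each center accounts for at most one element of $\Lambda$. Such a center has at least $q$ vertices, because its projection to the line needs a separate local maximum for each of the last $q$ spikes. Hence

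$$|\Lambda|\le8\sqrt L\le V/4.$$

In the *null stream* we open $n$ curves of the form (7), all of whose $U_w$ are independent samples of level $k$, disguise $\{0,1\}$, and value $0$. We append the spikes of height $M$ to the curves in turn, feed the samples position by position with scale $1$, and finally close the curves.

In the *planted stream* we choose a curve $a$ and a position $w$ uniformly at random, and give that one sample the value $1$. By Lemma 10, curve $a$ is then within $1$ of $C_w$, and all other curves are within $1$ of $C_0$. These two centers fit the budget $L$, so $r^*\le1$. A correct output has a center within $\alpha$ of curve $a$, and therefore satisfies $w\in\Lambda$.

Fix the random string so that $\Pr[w\in\Lambda]\ge2/3$ on the planted stream. The null stream is independent of $(a,w)$, so there $\Pr[w\in\Lambda]\le1/4$. The two streams differ only in the feed at position $w$. Applying Lemma 11 to that feed, conditionally on the preceding state, gives

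$$2/3\le1/4+\delta_k.$$

This is false for large $L$. Hence $S>ns=\Omega(nL^\gamma)$. Since $k=O(\log(2\alpha))$, the bound on $\gamma$ follows. ◀

The same curves show that following even one known route is hard. For deterministic algorithms we get a better exponent.

▶ **Theorem 13.** *Let $\alpha\ge1$, and let $\ell$ be sufficiently large. Consider one-pass algorithms that know a curve $X$, receive the vertices of a curve $z$, and distinguish $\mathbf d_F(z,X)\le1$ from $\mathbf d_F(z,X)>\alpha$. Both curves lie on a line and have at most $\ell$ vertices. For a suitable $X$, a deterministic algorithm needs $\Omega(\ell^{1/(4\alpha+3)})$ bits. For a suitable $X$, an algorithm with success probability $2/3$ needs $\Omega(\ell^\gamma)$ bits, with $\gamma$ as in Theorem 12.*

**Proof.** Take $X=X_k^0$. By Lemmas 9 and 10, samples of value $0$ are within $1$ of $X$, and samples of value $1$ are at distance at least $\Delta-1>\alpha$. The randomized bound follows from Lemma 11 with $n=1$ and the above parameters for $L=\ell$.

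For the deterministic bound, let all $N_j$ equal $N$. The curves then have $O(N^{2^k-1})$ vertices, and $2^k-1\le4\alpha+3$. So we can take $N=\Omega(\ell^{1/(4\alpha+3)})$. Suppose that the algorithm has fewer than $\binom N{N/2}$ states. We claim that for every level, start state, scale, and disguise, some samples of the two values lead to the same state. On level $k$ this contradicts correctness.

The claim is trivial on level $0$. On a higher level, fix a balanced $\xi$, which determines the disguises of the children. Go through the children in order. For each, use the induction hypothesis to fix samples of its two values that lead from the current state to the same state. The state $\omega(\xi)$ after the last child does not depend on which of these samples are used.

Two distinct balanced vectors $\xi,\xi'$ have $\omega(\xi)=\omega(\xi')$. Being balanced, they have an index $i$ with $\xi(i)=+1$ and $\xi'(i)=-1$. The choices $(\xi,i)$ and $(\xi',i)$ give samples of the two different values with the same trailing separators. These samples lead to the same state, which proves the claim. The algorithm thus needs at least $\log\binom N{N/2}=\Omega(N)$ bits. ◀

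## 7 Conclusion

For one-pass $L$-budget clustering of interleaved planar curves, the memory per open curve is polynomial in $L$ at every constant approximation factor. Given a positive lower bound on the optimal radius, the exponent can be made arbitrarily small. Neither randomization nor a budget of $L^{3/2}$ makes it zero.

We have not determined the exponent. For large factors $\alpha$, our bounds place it between $2^{-O(\log^2\alpha)}$ and $O(1/\log\alpha)$. The constants in Theorem 7 are large, and we have not evaluated the algorithm experimentally. Our hard curves repeat themselves at many scales, so it would be interesting to know whether constant memory per open curve suffices under realistic input assumptions.
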